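\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\bf\Large The stability threshold and general decay for a viscoelastic}\\[2mm]
{\bf\Large wave equation with an arbitrary bounded delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract:} We study the linear viscoelastic wave equation on a bounded domain with the feedback $a_0u_t(t)+a_1u_t(t-\tau(t))$. The coefficients are constant, and the kernel $g\ge0$ is non-increasing, absolutely continuous and of mass less than one. We determine the threshold for $|a_1|$ below which the energy decays for every bounded measurable delay, and above which some smooth bounded delay makes it unbounded. This threshold is at least $2a_0/(3\pi)$ for every domain and every such kernel. For completely monotone kernels it is at least $a_0/2$, and the constant $1/2$ is optimal. Below the threshold, if $g'\le-\xi g$ with $\xi$ decreasing to zero, the energy is $O(\exp(-\int_0^t\xi))$, with no loss in the exponent. The same rate holds when $a_0,g(0)>0$, $\tau'\le d<1$ and $|a_1|\le\sqrt{1-d}\,a_0$.
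\end{quote}

\section{Introduction}

This paper concerns the stability of the problem
\begin{equation}\label{P}
\left\{\begin{array}{ll}
\displaystyle u_{tt}-\Delta u+\int_0^tg(t-s)\Delta u(s)\dd s+a_0u_t(t)+a_1u_t(t-\tau(t))=0&\text{in }\Omega\times(0,\infty),\\[2mm]
u=0&\text{on }\partial\Omega\times[0,\infty),\\[1mm]
u(0)=u_0,\quad u_t(0)=u_1&\text{in }\Omega,\\[1mm]
u_t=f_0&\text{in }\Omega\times[-\bar\tau,0).
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain, $a_0\ge0$ and $a_1\in\mathbb R$ are constants, and $0\le\tau(t)\le\bar\tau$.

Without delay, the decay of the energy $E$ is governed by the kernel. Messaoudi \cite{Me} showed that $g'\le-\xi g$ leads to the estimate
\begin{equation}\label{old}
E(t)\le Ke^{-k\int_0^t\xi(s)\dd s}
\end{equation}
with some $k>0$. Mustafa \cite{Mu} considered $g'\le-\xi H(g)$ with $H$ convex and obtained, in particular, the optimal polynomial rates. Conti and Pata \cite{CoP} allowed kernels with flat zones, and observed that the energy of a nonzero solution cannot decay faster than $g$. Precise algebraic rates were derived from resolvent estimates by Hannsgen and Wheeler \cite{HW2}.

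For a constant delay and $g\equiv0$, Nicaise and Pignotti \cite{NP1} proved stability when $0\le a_1<a_0$ and found destabilizing delays when $a_1\ge a_0$. Kirane and Said-Houari \cite{KS} added the memory term and obtained decay for $0\le a_1\le a_0$. A memory term with an exponentially decaying kernel can also compensate a small delayed feedback by itself; see \cite{ANP,DY}.

For a time-varying delay, the usual hypotheses are those of Nicaise and Pignotti \cite{NP2}:
\begin{equation}\label{usual}
0<\tau_0\le\tau\le\bar\tau,\qquad \tau\in W^{2,\infty}_{\rm loc},\qquad \tau'\le d<1,\qquad |a_1|<\sqrt{1-d}\,a_0 .
\end{equation}
Our starting point is the theorem of Liu \cite{L}, who proved \eqref{old} for problem \eqref{P} under \eqref{usual}. Wider classes of kernels were later treated by energy methods in \cite{CB,LT}. The restriction on $\tau'$ was removed by Pignotti \cite{Pi} and, for equations with memory, by Continelli and Pignotti \cite{CP}, who allow any bounded continuous delay. The setting of \cite{CP} includes infinite memory, nonlinear sources and general feedback operators. However, it requires $g'\le-\delta g$ with a constant $\delta>0$. For a constant coefficient it also requires $|a_1|<\nu M^{-1}e^{-\nu\bar\tau}$, where $Me^{-\nu t}$ bounds the undelayed semigroup. This range shrinks to zero as $\bar\tau\to\infty$.

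We find the exact range, up to its endpoint, in which \eqref{P} is stable for all bounded delays, and we remove the loss in the exponent of \eqref{old}. For non-increasing, absolutely continuous kernels $g\ge 0$ of mass less than one, with $a_0+g(0)>0$, the results are as follows.
\begin{enumerate}
\item There is a number $M_\infty\in(0,\infty)$, defined in \eqref{M} from the undelayed equation, such that the energy decays for every bounded measurable delay if $|a_1|<1/M_\infty$. If $|a_1|>1/M_\infty$, some smooth bounded delay produces exponential growth.
\item The condition $|a_1|<2a_0/(3\pi)$ is sufficient, whatever the domain, the kernel and the size of the delay. For completely monotone kernels $|a_1|<a_0/2$ is sufficient, and no larger constant works for all $a_0$.
\item Below the threshold, and also under \eqref{usual}, estimate \eqref{old} holds with $k=1$ if $g'\le-\xi g$ and $\xi$ decreases to zero. When $a_0,g(0)>0$, the last condition in \eqref{usual} can be replaced by a strictly weaker one.
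\end{enumerate}

The proofs use an eigenfunction expansion, so it is essential that $a_0$ and $a_1$ do not depend on $x$. Several ingredients are classical. The contraction argument is of small-gain type; see \cite{BBD} for its use with second order delay equations. Hardy's inequality was applied to Volterra resolvents by Shea and Wainger \cite{SW}, and $L^1$ bounds uniform in the eigenvalue go back to Hannsgen and Carr; see \cite{CH}. The structure of resolvents of completely monotone kernels was studied in \cite{HW1}. What we need in addition are explicit bounds independent of the kernel (Lemmas \ref{hardy} and \ref{cm}). Our treatment of the weights is modelled on Pitman's criterion for subexponential distributions \cite{Pt}.

Section \ref{s2} contains the hypotheses and the statements. We prove decay in Section \ref{s3}. Section \ref{s4} deals with the size and sharpness of the thresholds.

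\section{Preliminaries and main results}\label{s2}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_p$ for that of $L^p(0,\infty)$. Convolution on $(0,t)$ is denoted by $*$, and the Laplace transform by a hat. Our hypotheses on the kernel are the following.
\begin{quote}
(G1) $g:[0,\infty)\to[0,\infty)$ is non-increasing and absolutely continuous, $a_0+g(0)>0$, and $l:=1-\int_0^\infty g(s)\dd s>0$.

(G2) There are a non-increasing function $\xi:[0,\infty)\to(0,\infty)$ and an absolutely continuous function $G\in L^1(0,\infty)$ such that $g\le G$ and $G'\le-\xi G$ a.e.
\end{quote}
The kernels of \cite{L} satisfy (G2) with $G=g$. The standing hypothesis on the delay is only that
\begin{equation}\label{tau}
\tau:[0,\infty)\to[0,\bar\tau]\quad\text{is measurable, for some }\bar\tau<\infty .
\end{equation}
Put $\sigma(t)=t-\tau(t)$. Let $F(t)=f_0(\sigma(t))$ if $\sigma(t)<0$, and $F(t)=0$ otherwise. We always take $u_0\in H_0^1(\Omega)$, $u_1\in L^2(\Omega)$ and a Borel function $f_0:[-\bar\tau,0)\to L^2(\Omega)$ such that
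$$E_0:=\|\nabla u_0\|^2+\|u_1\|^2+\Big(\int_0^{\bar\tau}\|F(t)\|\dd t\Big)^2<\infty .$$
This holds for every bounded $f_0$ and, under \eqref{usual}, for every square integrable $f_0$.

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\varphi_j$. For $\lambda\ge\lambda_1$ put $\omega=\sqrt\lambda$, and define $q=q(\cdot\,;\lambda)$ and $r=r(\cdot\,;\lambda)$ by
\begin{equation}\label{q}
q''+a_0q'+\lambda(q-g*q)=0,\qquad q(0)=0,\quad q'(0)=1,\qquad r=q' .
\end{equation}
The function
$$V(t)=r(t)^2+\lambda\Big(1-\int_0^tg\Big)q(t)^2+\lambda\int_0^tg(t-s)(q(t)-q(s))^2\dd s$$
satisfies $V(0)=1$ and
$$V'(t)=-2a_0r(t)^2-\lambda g(t)q(t)^2+\lambda\int_0^tg'(t-s)(q(t)-q(s))^2\dd s\le-2a_0r(t)^2 .$$
Hence
\begin{equation}\label{basic}
r^2+l\lambda q^2\le V\le1,\qquad 2a_0\int_0^t r^2\le1\quad(t\ge0).
\end{equation}
For $\re z>0$ we therefore have $P(z)\hat q(z)=1$ and $\hat r(z)=z/P(z)$, where
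$$P(z)=z^2+a_0z+\lambda(1-\hat g(z)).$$
The solution of $y''+a_0y'+\lambda(y-g*y)=f$ with $y(0)=y_0$, $y'(0)=y_1$ is given by
\begin{equation}\label{voc}
y=y_0(r+a_0q)+y_1q+q*f,\qquad y'=-\lambda y_0(q-g*q)+y_1r+r*f .
\end{equation}

\begin{lemma}\label{wp}
Under {\rm(G1)} and \eqref{tau}, problem \eqref{P} has a unique weak solution $u\in C([0,\infty);H_0^1(\Omega))\cap C^1([0,\infty);L^2(\Omega))$.
\end{lemma}

{\bf Proof.} For $v\in C([0,\infty))$ let $Sv(t)=v(\sigma(t))$ if $\sigma(t)\ge0$, and $Sv(t)=0$ otherwise. With $\lambda=\lambda_j$ and $F_j=(F,\varphi_j)$, the coefficient $y=(u,\varphi_j)$ must solve
\begin{equation}\label{mode}
y''+a_0y'+\lambda(y-g*y)=-a_1Sy'-a_1F_j .
\end{equation}
Put $D_j=\omega|y(0)|+|y'(0)|+\|F_j\|_1$. Minkowski's inequality gives $\sum_jD_j^2\le3E_0$. By \eqref{voc} and \eqref{basic}, the equation for $v=y'$ has the form $v=\tilde v-a_1r*Sv$, where $\tilde v$ is continuous and $|\tilde v|\le CD_j$. Since $|r*Sv|(t)\le\int_0^t\max_{[0,s]}|v|\dd s$, successive approximation gives a unique continuous solution. It satisfies $|v|+\omega|y|\le C(t)D_j$, with $C(t)$ locally bounded and independent of $j$. So the eigenfunction series converges in the stated space. \quad$\Box$

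\medskip
We define the energy by
\begin{align*}
E(t)={}&\frac12\|u_t(t)\|^2+\frac12\Big(1-\int_0^tg\Big)\|\nabla u(t)\|^2+\frac12\int_0^tg(t-s)\|\nabla u(t)-\nabla u(s)\|^2\dd s\\
&+\frac12\int_{\max\{t-\bar\tau,0\}}^t\|u_t(s)\|^2\dd s .
\end{align*}
For $t\ge\bar\tau$, the energy of \cite{L} is at most a constant multiple of $E(t)$. The thresholds are expressed through
\begin{equation}\label{M}
M_\infty=\sup_j\int_0^\infty|r(t;\lambda_j)|\dd t,\qquad M_2=\sup_j\sup_{\eta\in\mathbb R}|\hat r(i\eta;\lambda_j)| .
\end{equation}
These numbers depend only on $\Omega$, $g$ and $a_0$. Lemmas \ref{freq} and \ref{hardy} will show that $0<M_2\le M_\infty<\infty$.

\begin{theorem}\label{main}
Assume {\rm(G1)}, \eqref{tau} and one of the following conditions:
\begin{quote}
{\rm(A)} $|a_1|M_\infty<1$;

{\rm(B)} $\tau$ is locally absolutely continuous, $\tau'\le d<1$ a.e., and $|a_1|M_2<\sqrt{1-d}$.
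\end{quote}
Then every solution of \eqref{P} satisfies $tE(t)\to0$ as $t\to\infty$. If {\rm(G2)} also holds, there are $K,\gamma>0$ such that
\begin{equation}\label{decay}
E(t)\le KE_0\exp\Big(-\int_0^t\min\{\xi(s),\gamma\}\dd s\Big),\qquad t\ge0,
\end{equation}
and for each $\theta\in(0,1)$ there are $K_\theta,\gamma_\theta>0$ such that
\begin{equation}\label{mech}
\|u_t(t)\|^2+\|\nabla u(t)\|^2\le K_\theta E_0\exp\Big(-2\theta\int_0^t\min\{\xi(s),\gamma_\theta\}\dd s\Big),\qquad t\ge0 .
\end{equation}
The constants are independent of the data. They depend on the delay only through $\bar\tau$ and, in case {\rm(B)}, $d$.
\end{theorem}

The next theorem turns (A) and (B) into explicit sufficient conditions.

\begin{theorem}\label{size}
Assume {\rm(G1)} and $a_0>0$.
\begin{enumerate}
\item[\rm(i)] $M_\infty\le3\pi/(2a_0)$. Thus {\rm(A)} holds if $|a_1|<2a_0/(3\pi)$.
\item[\rm(ii)] If $g$ is completely monotone, then $M_\infty\le2/a_0$. Thus {\rm(A)} holds if $|a_1|<a_0/2$.
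\item[\rm(iii)] For fixed $\Omega$ and $g$, we have $\liminf_{a_0\to\infty}a_0M_\infty\ge2$.
\item[\rm(iv)] $M_2\le1/a_0$, with strict inequality if $g(0)>0$.
\end{enumerate}
\end{theorem}

Finally, (A) is sharp for the class of all bounded delays, and (B) is sharp for $d=0$.

\begin{theorem}\label{sharp}
Assume {\rm(G1)}. In each of the following cases there are an index $j$ and a delay of the stated kind for which the solution with $u_0=0$, $u_1=\varphi_j$, $f_0=0$ satisfies $\limsup_{t\to\infty}t^{-1}\log E(t)>0$.
\begin{enumerate}
\item[\rm(i)] If $|a_1|M_\infty>1$: a $C^\infty$ delay, bounded together with each of its derivatives, with $\inf\tau>0$.
\item[\rm(ii)] If $|a_1|M_2>1$: a positive constant delay.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
The main theorem of \cite{L} is a special case. Indeed, \eqref{usual} implies (B) by Theorem \ref{size}(iv), and $\min\{\xi,\gamma\}\ge k\xi$ with $k=\min\{1,\gamma/\xi(0)\}$. If $\xi(t)\to0$, then $\min\{\xi,\gamma\}=\xi$ outside a bounded interval, so \eqref{old} holds with $k=1$. Otherwise the decay is exponential.
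\end{remark}

\begin{remark}\rm
The value $k=1$ cannot be increased. As in \cite{CoP}, for $t\ge t_1$,
$$g(t)\int_0^{t_1}\|\nabla u(s)\|^2\dd s\le\int_0^tg(t-s)\|\nabla u(s)\|^2\dd s\le\frac4lE(t).$$
Suppose that $g>0$ is log-convex and $g'/g\to0$, and take $G=g$, $\xi=-g'/g$. Then, under (A) or (B), every nonzero solution satisfies $cg(t)\le E(t)\le Cg(t)$ for large $t$, with $c>0$. For example, this holds for every bounded measurable delay when $|a_1|<a_0/2$ and $g$ is a small positive multiple of $(1+t)^{-p}$ with $p>1$, or of $e^{-(1+t)^p}$ with $0<p<1$.
\end{remark}

\begin{remark}\rm
We do not decide the endpoint case $|a_1|M_\infty=1$. We also do not determine the exact threshold when $\bar\tau$ or a value $d\in(0,1)$ is prescribed.
\end{remark}

\section{General decay of the solution}\label{s3}

Assume (G1) throughout. We split the kernel into a compactly supported part and a tail:
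$$g=g_T+k_T,\qquad g_T=\max\{g-g(T),0\},\qquad k_T(t)=g(\max\{t,T\}),$$
and we put $g_\infty=g$. Fix $T_0>0$, with $g(T_0)<g(0)$ if $g(0)>0$. For $T_0\le T\le\infty$, the kernel $g_T$ satisfies (G1) and $\|g_T\|_1\le1-l$. We denote the corresponding functions by $q_T,r_T,P_T,V_T$. Constants in this section are independent of $\lambda\ge\lambda_1$ unless we say otherwise.

\begin{lemma}\label{freq}
Let $W(\eta)=(|\eta|+\omega)(1+||\eta|-\omega|)$. There are $c,C>0$, independent of $T\in[T_0,\infty]$, such that
$$|P_T(i\eta)|\ge cW(\eta)\quad(\eta\in\mathbb R),\qquad \|r_T\|_2^2+\lambda\|q_T\|_2^2\le C .$$
\end{lemma}

{\bf Proof.} By symmetry and continuity we may take $\eta>0$. Since $g_T(t)=\int_t^T|g'|$ for $t<T$,
\begin{equation}\label{ghat}
\hat g_T(z)=\int_0^T\frac{1-e^{-zs}}z\,|g'(s)|\dd s .
\end{equation}
Thus $|\hat g_T(i\eta)|\le\min\{1-l,2g(0)/\eta\}$, and
\begin{equation}\label{reim}
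\re P_T(i\eta)=\lambda(1-\re\hat g_T(i\eta))-\eta^2,\qquad
\frac{\im P_T(i\eta)}\eta=a_0+\frac\lambda{\eta^2}\int_0^T(1-\cos\eta s)|g'(s)|\dd s .
\end{equation}
In particular,
\begin{equation}\label{outer}
|\re P_T(i\eta)|\ge\frac{l\lambda}2\quad\text{if }\eta^2\le\frac{l\lambda}2,\qquad
|\re P_T(i\eta)|\ge\frac{\eta^2}2\quad\text{if }\eta^2\ge4\lambda .
\end{equation}
In these two ranges $W\le C\lambda$ and $W\le C\eta^2$, respectively, so the lower bound holds there.

In the remaining range $l\lambda/2\le\eta^2\le4\lambda$,
\begin{equation}\label{middle}
\im P_T(i\eta)\ge(a_0+c_0)\eta,\qquad c_0:=\frac14\inf_{x^2\ge l\lambda_1/2}\int_0^{T_0}(1-\cos xs)|g'(s)|\dd s .
\end{equation}
If $g(0)>0$, the last integral is positive and continuous in $x\ne0$, and it tends to $g(0)-g(T_0)>0$ at infinity. So $c_0>0$ in that case, and $a_0+c_0>0$ always. In the same range, $|\re P_T(i\eta)|\ge|\lambda-\eta^2|-4g(0)\eta/l$. Hence $W\le C(|\lambda-\eta^2|+\eta)\le C|P_T(i\eta)|$.

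We now know that $P_T$ has no zeros in $\re z\ge0$. For fixed $\lambda$, also $P_T(z)/z^2\to1$ at infinity in this half-plane. So $\hat q_T$ and $\hat r_T$ belong to its Hardy space $H^2$, and the Paley--Wiener theorem gives
$$\|r_T\|_2^2+\lambda\|q_T\|_2^2=\frac1{2\pi}\int_{\mathbb R}\frac{\eta^2+\lambda}{|P_T(i\eta)|^2}\dd\eta\le C\int_{\mathbb R}\frac{\dd\eta}{(1+||\eta|-\omega|)^2}\le C.\quad\Box$$

\begin{lemma}\label{hardy}
We have $\|r\|_1\le3\pi\|r\|_2^2$. Moreover, $\|r_T\|_1\le C_0$ with $C_0$ independent of $T\in[T_0,\infty]$.
\end{lemma}

{\bf Proof.} We use Hardy's inequality \cite[Chapter 11]{Du}: if $\hat f$ belongs to the Hardy space $H^1$ of the right half-plane, then
$$\int_0^\infty\frac{|f(t)|}t\dd t\le\frac12\int_{\mathbb R}|\hat f(i\eta)|\dd\eta .$$
Take $f(t)=tr(t)$. Differentiating $\hat r=z/P$, we find
$$\hat f=\hat r^2-\lambda Q\hat q^2,\qquad Q(z)=1-\hat g(z)+z\,\partial_z\hat g(z).$$
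By \eqref{ghat} and the identity $\int_0^\infty s|g'(s)|\dd s=1-l$,
$$Q(z)=l+\int_0^\infty\Big(1+e^{-zs}-2\,\frac{1-e^{-zs}}{zs}\Big)s|g'(s)|\dd s .$$
So $Q$ is bounded and continuous in $\re z\ge0$, and $\hat f\in H^1$.

Put $x=\eta s/2$, $X=\cos x$ and $Y=(\sin x)/x$. At $z=i\eta$ the expression in parentheses equals $2e^{-ix}(X-Y)$, while
$$1-\re\hat g(i\eta)=l+\int_0^\infty(1-XY)\,s|g'(s)|\dd s .$$
Since $(1-XY)^2-(X-Y)^2=(1-X^2)(1-Y^2)\ge0$, it follows that $|Q|\le2(1-\re\hat g)$ on the imaginary axis. There we obtain
$$|\hat f|\le|\hat r|^2+2\,\frac{\eta^2+\re P}{|P|^2}=3|\hat r|^2+2\re\hat q .$$
As $\hat q(z)=O(|z|^{-2})$, Cauchy's theorem gives $\int_{\mathbb R}\hat q(i\eta)\dd\eta=0$. Therefore
$$\|r\|_1\le\frac32\int_{\mathbb R}|\hat r(i\eta)|^2\dd\eta=3\pi\|r\|_2^2 .$$
The second assertion follows by applying this to $g_T$ and using Lemma \ref{freq}. \quad$\Box$

\begin{lemma}\label{exp}
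For each finite $T\ge T_0$ there are $\alpha=\alpha(T)>0$ and $C_T$ such that $|r_T(t)|+\omega|q_T(t)|\le C_Te^{-\alpha t}$ for $t\ge0$.
\end{lemma}

{\bf Proof.} The function $\hat g_T$ is entire, and \eqref{ghat} gives $|\partial_z\hat g_T(z)|\le C_T/(1+|z|)$ for $|\re z|\le1$. Since $\omega\le(1+|\eta|)(1+||\eta|-\omega|)$, we get
$$|P_T'(x+i\eta)|\le C_T\Big(1+|\eta|+\frac\lambda{1+|\eta|}\Big)\le C_TW(\eta),\qquad |x|\le1 .$$
By Lemma \ref{freq}, there is $\alpha>0$ such that $|P_T(x+i\eta)|\ge cW(\eta)/2$ for $-\alpha\le x\le0$. Repeating the Paley--Wiener argument in $\re z>-\alpha$ yields
$$\int_0^\infty e^{2\alpha t}(r_T^2+\lambda q_T^2)\dd t\le C_T .$$
Now $V_T\le r_T^2+3\lambda q_T^2+2\lambda g_T*q_T^2$ and $g_T$ has compact support. So $\int_0^\infty e^{2\alpha t}V_T\dd t\le C_T$. As $V_T$ is non-increasing and at most $1$, we conclude that $V_T(t)\le C_Te^{-2\alpha t}$. The claim follows from \eqref{basic}. \quad$\Box$

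\medskip
For the next two lemmas, assume (G2) and fix $\theta\in(0,1)$. For $0<\gamma\le1$ put
$$\xi_\gamma=\min\{\xi,\gamma\},\qquad\Phi(t)=\int_0^t\xi_\gamma(s)\dd s,\qquad h=e^{-\theta\Phi},\qquad[f]=\sup_{t\ge0}\frac{(|f|*h)(t)}{h(t)} .$$
Clearly $[f_1*f_2]\le[f_1][f_2]$ and $[f]\le\int_0^\infty e^{\gamma t}|f(t)|\dd t$.

\begin{lemma}\label{weight}
There are numbers $\varepsilon_T$, independent of $\gamma$ and tending to zero as $T\to\infty$, such that
$$\max\{g(T),\ \|k_T\|_1,\ [k_T],\ [k_T']\}\le\varepsilon_T\qquad\text{if }\gamma T\le1 .$$
Moreover, for every $\gamma$,
\begin{equation}\label{conv}
G*e^{-3\Phi/2}\le4\|G\|_1e^{-\Phi}.
\end{equation}
\end{lemma}

{\bf Proof.} By (G2), $G(s)\le G((1-\vartheta)s)e^{-\vartheta s\xi(s)}$ for $0<\vartheta<1$. Hence
\begin{equation}\label{pit}
\int_0^\infty G(s)e^{\vartheta s\xi(s)}\dd s\le\frac{\|G\|_1}{1-\vartheta}.
\end{equation}
The monotonicity of $\xi_\gamma$ gives
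\begin{equation}\label{conc}
\Phi(t)-\Phi(t-s)\le s\xi_\gamma(s)\le\Phi(s),\qquad0\le s\le t/2 .
\end{equation}
Put $G_T(s)=G(\max\{s,T\})\ge k_T(s)$ and
$$\varepsilon_T=g(T)+4\int_0^\infty G_T(s)e^{\theta s\xi(s)}\dd s .$$
Then $\varepsilon_T\to0$ by \eqref{pit} and dominated convergence, and $\|k_T\|_1\le\varepsilon_T$.

Since $G/h$ is non-increasing, $G_T(x)/h(x)\le e^{\gamma T}G_T(s)/h(s)$ for $s\le x$. Using $e^{\gamma T}\le3$ and \eqref{conc}, we get
\begin{align*}
(G_T*h)(t)&=\int_0^{t/2}\big(G_T(s)h(t-s)+G_T(t-s)h(s)\big)\dd s\\
&\le4\int_0^{t/2}G_T(s)h(t-s)\dd s\le(\varepsilon_T-g(T))h(t).
\end{align*}
This bounds $[k_T]$. Integration by parts gives $|k_T'|*h\le g(T)h+\gamma k_T*h\le\varepsilon_Th$.

Finally, $Ge^\Phi$ is non-increasing. So for $s\le t/2$, both $G(s)e^{-3\Phi(t-s)/2}$ and $G(t-s)e^{-3\Phi(s)/2}$ are at most
$$G(s)e^{-\Phi(t-s)-\Phi(s)/2}\le e^{-\Phi(t)}G(s)e^{s\xi(s)/2},$$
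where we used \eqref{conc}. Now \eqref{conv} follows from \eqref{pit} with $\vartheta=1/2$. \quad$\Box$

\medskip
The tail of the memory carries the unbounded factor $\lambda$. The next lemma shows that it is nevertheless a small perturbation.

\begin{lemma}\label{tail}
For every $\delta>0$ there are a finite $T\ge T_0$ and $\gamma_0,C>0$ such that, with $b=\lambda q_T*k_T$,
$$\|r-r_T\|_1\le\delta,\qquad[b]\le\delta,\qquad|b|\le Ch$$
for all $\lambda\ge\lambda_1$ and $0<\gamma\le\gamma_0$.
\end{lemma}

{\bf Proof.} Convolve the equation $\lambda(q_T-g_T*q_T)=-r_T'-a_0r_T$ with $k_T$. Since $r_T'*k_T=g(T)r_T+r_T*k_T'-k_T$, we obtain
\begin{equation}\label{b}
b=g_T*b+k_T-g(T)r_T-r_T*(a_0k_T+k_T').
\end{equation}
Given $T$, Lemmas \ref{hardy} and \ref{exp} allow us to choose $\gamma_0\le\min\{1,1/T,\alpha/2\}$ such that $[g_T]\le1-l/2$ and $[r_T]\le C_0+1$ for $\gamma\le\gamma_0$. For each $\lambda$, the quantities $\|b\|_1$, $[b]$ and $\sup|b|/h$ are finite by the definition of $b$. We may therefore absorb the term $g_T*b$ in \eqref{b}. As $\|k_T'\|_1=g(T)$, Lemma \ref{weight} gives
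$$\max\{\|b\|_1,[b]\}\le\frac2l\big(1+(C_0+1)(a_0+2)\big)\varepsilon_T .$$
In the same way, $k_T\le G(0)h$ and $|r_T|\le C_Th$ give
$$|b|\le\frac2l\big(G(0)+C_T(a_0+2)\varepsilon_T\big)h .$$
The function $q$ solves the equation with kernel $g_T$ and right-hand side $\lambda k_T*q$. Thus $q=q_T+b*q$ and $r=r_T+b*r$, so $\|r-r_T\|_1\le C_0\|b\|_1$. It remains to take $T$ large. \quad$\Box$

\medskip
{\bf Proof of Theorem \ref{main}.} Assume (G2) until Step 5, and fix $\theta\in(0,1)$. Put $(p,\varrho)=(\infty,1)$ in case (A), and $(p,\varrho)=(2,(1-d)^{-1/2})$ in case (B). Let $\lambda=\lambda_j$. Convolution with $r$ has norm at most $M_p$ on every $L^p(0,t)$, and $|a_1|\varrho M_p<1$.

{\it Step 1. Choice of the parameters.} Choose $\delta>0$ with
$$\kappa:=|a_1|\varrho(1+\delta)(M_p+2\delta)+\delta<1 .$$
Take $T$ and $\gamma_0$ from Lemma \ref{tail}, and $\alpha$ from Lemma \ref{exp}. By the latter lemma we can choose $\beta\in(0,\alpha/2]$, independent of $\lambda$, such that
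$$e^{\beta\bar\tau}\le1+\delta,\qquad\int_0^\infty(e^{\beta t}-1)|r_T(t)|\dd t\le\delta .$$
Finally, set $\gamma=\min\{\gamma_0,\beta/2\}$.

{\it Step 2. A localized norm.} For locally bounded $f$ define
$$Nf(t)=\big\|e^{-\beta(t-\cdot)}f\big\|_{L^p(0,t)} .$$
Then $Nh\le Ch$, because $\gamma\le\beta/2$. For continuous $v$ we also have
\begin{equation}\label{N}
N(b*v)\le|b|*Nv,\qquad N(r_T*f)\le(M_p+2\delta)Nf,\qquad N(Sv)\le\varrho(1+\delta)Nv .
\end{equation}
The first bound is Minkowski's inequality. The second holds because the weight changes the kernel $r_T$ into $e^{\beta t}r_T(t)$, whose $L^1$ distance from $r$ is at most $2\delta$. For the third, note that $\sigma(s)\le s$ and
$$e^{-\beta(t-s)}\le(1+\delta)e^{-\beta(t-\sigma(s))}.$$
This suffices in case (A). In case (B) we then substitute $x=\sigma(s)$ and use $\sigma'\ge1-d$.

{\it Step 3. Estimate of one mode.} Let $y$ solve \eqref{mode} and put $v=y'$. We move $\lambda k_T*y$ to the right-hand side and apply \eqref{voc} with the kernel $g_T$. This gives
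\begin{equation}\label{rep}
y=y^0-a_1q_T*Sv+b*y,\qquad v=v^0-a_1r_T*Sv+b*v,
\end{equation}
where
\begin{align*}
y^0&=y(0)(r_T+a_0q_T)+v(0)q_T-a_1q_T*F_j,\\
v^0&=-\lambda y(0)(q_T-g_T*q_T)+v(0)r_T-a_1r_T*F_j+y(0)b .
\end{align*}
Since $F_j$ is supported in $[0,\bar\tau]$, Lemmas \ref{exp} and \ref{tail} give $\omega|y^0|+|v^0|\le CD_jh$.

Fix $t_1>0$ and let $U=\sup_{[0,t_1]}Nv/h$, which is finite. By \eqref{N} and \eqref{rep}, $U\le CD_j+\kappa U$. As $t_1$ is arbitrary, $Nv\le CD_jh$ on $[0,\infty)$. Lemma \ref{exp} and H\"older's inequality then give
$$|r_T*Sv|+\omega|q_T*Sv|\le CN(Sv)\le CD_jh .$$
We insert this in \eqref{rep} and absorb the terms $b*y$ and $b*v$ on $[0,t_1]$, using $[b]\le\delta<1$. The result is
$$|v(t)|+\omega|y(t)|\le CD_jh(t),\qquad t\ge0 .$$
Squaring and summing over $j$ proves \eqref{mech}.

{\it Step 4. The full energy.} Put $\mathcal E=\|u_t\|^2+\|\nabla u\|^2$. Then
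\begin{equation}\label{full}
E(t)\le2\mathcal E(t)+(g*\mathcal E)(t)+\int_{\max\{t-\bar\tau,0\}}^t\mathcal E(s)\dd s .
\end{equation}
For $\theta=3/4$, estimate \eqref{mech} reads $\mathcal E\le CE_0e^{-3\Phi/2}$. Together with \eqref{conv} and $\Phi'\le\gamma$, this proves \eqref{decay}.

{\it Step 5. Decay under {\rm(G1)} alone.} Define
$$G(t)=g(0)e^{1-t}+4(1+t)^{-3/4}\int_{t/2}^\infty g(s)(1+s)^{-1/4}\dd s .$$
The first term dominates $g$ on $[0,1]$, and the second dominates it on $[1,\infty)$. By Fubini's theorem $G$ is integrable. Hence (G2) holds with $\xi(t)=3/(4(1+t))$. Taking $\theta=8/9$ in \eqref{mech} gives $\mathcal E(t)\le CE_0(1+t)^{-4/3}$. We split the convolution in \eqref{full} at $t/2$ and obtain
$$E(t)\le CE_0\big(g(t/2)+(1+t)^{-4/3}\big).$$
This is $o(1/t)$, since $g$ is monotone and integrable. \quad$\Box$

\section{Size and sharpness of the thresholds}\label{s4}

Integrating \eqref{q} once gives
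\begin{equation}\label{int}
q'+a_0q+\lambda\Gamma*q=1,\qquad\Gamma(t)=1-\int_0^tg(s)\dd s\in[l,1].
\end{equation}
Since $r\in L^1$ and $q\in L^2$, we have $q(\infty)=\int_0^\infty r=0$. Since $r'$ is bounded for fixed $\lambda$, also $r(t)\to0$.

\begin{lemma}\label{cm}
Assume {\rm(G1)} and $a_0>0$. If $g$ is completely monotone, then $a_0\|r\|_1\le2$.
\end{lemma}

{\bf Proof.} Suppose first that $g(t)=\sum_{i=1}^N\alpha_ie^{-x_it}$ with $\alpha_i>0$ and $0=x_0<x_1<\dots<x_N$. We allow $N=0$. We have $P(0)>0$. Also $P(z)\to-\infty$ as $z\downarrow-x_i$ and $P(z)\to+\infty$ as $z\uparrow-x_i$, for $i\ge1$. So $P$ has zeros $-y_i$ with $x_{i-1}<y_i<x_i$, and
$$P(z)=(z^2+2mz+\mu)\prod_{i=1}^N\frac{z+y_i}{z+x_i},\qquad\mu>0 .$$
Expansion at infinity shows that $2m=a_0+B$, where $B=\sum_i(x_i-y_i)\ge0$. By interlacing,
$$\prod_i\frac{z+x_i}{z+y_i}=1+\sum_i\frac{w_i}{z+y_i},\qquad w_i=(x_i-y_i)\prod_{k\ne i}\frac{x_k-y_i}{y_k-y_i}>0,\qquad\sum_iw_i=B .$$
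Let $w(t)=\sum_iw_ie^{-y_it}$, and define $\psi$ by $\hat\psi=(z^2+2mz+\mu)^{-1}$. Then
\begin{equation}\label{fact}
q=\psi+w*\psi,\qquad r=\psi'+B\psi+w'*\psi,\qquad w'\le0,\qquad\|w'\|_1=B .
\end{equation}

{\it Case 1: the quadratic has real roots $-p_1,-p_2$.} Then $\psi\ge0$, so $q\ge0$. By \eqref{int}, $q'+a_0q\le1$, and hence $q\le1/a_0$. From \eqref{fact} we get $r''+2mr'+\mu r=w'\le0$. Equivalently, $e^{p_2t}(r'+p_1r)$ is non-increasing. So once $e^{p_1t}r$ begins to decrease, it continues to do so. As $r(0)=1$, the function $r$ changes sign at most once. Therefore $\|r\|_1\le2\sup q\le2/a_0$.

{\it Case 2: the roots are $-m\pm im\nu$ with $\nu>0$.} Now $\psi(t)=e^{-mt}\sin(m\nu t)/(m\nu)$, so $\|\psi\|_1\le m^{-2}$. Put $\kappa=1-B/m$. Then $-1<\kappa\le1$ and $a_0=m(1+\kappa)$. By \eqref{fact},
$$a_0\|r\|_1\le(1+\kappa)J+1-\kappa^2,\qquad J=\int_0^\infty e^{-t}\Big|\cos\nu t-\kappa\frac{\sin\nu t}\nu\Big|\dd t .$$
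It suffices to show that $(1+\kappa)J\le1+\kappa^2$. If $\kappa\le0$, this follows from $J\le1-\kappa$. If $0\le\kappa\le1$, the Cauchy--Schwarz inequality gives
$$J^2\le\int_0^\infty e^{-t}\Big(\cos\nu t-\kappa\frac{\sin\nu t}\nu\Big)^2\dd t=\frac12+\frac{(1-2\kappa)^2}{2(1+4\nu^2)}\le1-2\kappa+2\kappa^2 .$$
The required bound then follows from
$$(1+\kappa^2)^2-(1+\kappa)^2(1-2\kappa+2\kappa^2)=\kappa^2(1-\kappa)(3+\kappa)\ge0 .$$

For general $g$, Bernstein's theorem and (G1) give $g(t)=\int_{(0,\infty)}e^{-xt}\dd\Lambda(x)$ with a finite positive measure $\Lambda$. The kernels
$$\int_{(0,N]}e^{-t\lceil Nx\rceil/N}\dd\Lambda(x)$$
are finite exponential sums. They are bounded by $g$ and converge to $g$ in $L^1$. By \eqref{int} and Gronwall's lemma, the corresponding functions $q$ and $r$ converge locally uniformly. Fatou's lemma completes the proof. \quad$\Box$

\medskip
{\bf Proof of Theorem \ref{size}.} Part (i) follows from Lemma \ref{hardy} and \eqref{basic}. Part (ii) is Lemma \ref{cm}.

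For (iii), take $\lambda=\lambda_1$. Since $|q(t)|\le t$, equation \eqref{int} gives $q'+a_0q\ge1-\lambda_1t^2/2$. Thus
$$a_0q(t)\ge(1-\lambda_1t^2/2)(1-e^{-a_0t}).$$
At $t=a_0^{-1/2}$ the right-hand side tends to $1$ as $a_0\to\infty$. As $q(0)=q(\infty)=0$, we have $\|r\|_1\ge2\sup q$, and (iii) follows.

For (iv), estimates \eqref{reim}--\eqref{middle} with $T=\infty$ give, for $\eta\ne0$,
$$\frac1{|\hat r(i\eta)|}=\frac{|P(i\eta)|}{|\eta|}\ge\min\Big\{a_0+c_0,\ \sqrt{a_0^2+l\lambda_1/2}\Big\},$$
and $c_0>0$ when $g(0)>0$. \quad$\Box$

\begin{remark}\rm
Part (ii) is false under (G1) alone. Let $g\equiv g_0>0$ on $[0,t_0]$, and let $X$ solve $X+\kappa\Gamma*X=1$ with $\kappa>0$. On $[0,t_0]$,
$$X(t)=\frac{z_+e^{z_+t}-z_-e^{z_-t}}{z_+-z_-},$$
where $z_-<0<z_+$ are the roots of $z^2+\kappa z-\kappa g_0$. As $\kappa\to\infty$, we have $z_+\to g_0$ and $z_-\to-\infty$. So we can fix $\kappa$ with $X'(t_0)>0$. Since $X(0)=1$, there are $0<t_1<t_2<t_0$ with $X(t_1)-X(t_2)+X(t_0)>1$.

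Now take $\lambda=\lambda_j$ and $a_0=\lambda_j/\kappa$. By \eqref{int}, the function $Y=a_0q$ solves
$$Y=1-e^{-a_0t}-\kappa\,(a_0e^{-a_0\cdot})*\Gamma*Y .$$
Gronwall's lemma shows that $Y\to X$ on $(0,t_0]$ as $j\to\infty$. Hence $a_0\|r\|_1\ge2(Y(t_1)-Y(t_2)+Y(t_0))>2$ for large $j$. The largest $c$ such that $|a_1|<ca_0$ always implies (A) therefore lies in $[2/(3\pi),1/2)$. We do not know its value.
\end{remark}

{\bf Proof of Theorem \ref{sharp}.} For the stated data, $u_t=v\varphi_j$ and $E\ge v^2/2$, where
\begin{equation}\label{v}
v=r+r*f,\qquad f=-a_1Sv,\qquad r=r(\cdot\,;\lambda_j).
\end{equation}

(i) Choose $j$ with $A:=|a_1|\|r\|_1>1$. We construct a delay that feeds earlier positive and negative peaks of $v$ back according to the sign pattern of $r$.

Fix $\rho\in(1,A)$ and put $\varepsilon=(A-\rho)/4$. Since $r(0)=1$, $|r|\le1$, $\int_0^\infty r=0$ and $r(\infty)=0$, we have $m_0:=-\min r\in(0,1]$. Choose $L$ so large that $r$ attains its minimum in $[0,L]$, that $|r|\le\varepsilon m_0$ on $[L,\infty)$, and that some compact set $Z\subset(0,L)\cap\{r\ne0\}$ satisfies
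$$|a_1|\int_{(0,\infty)\setminus Z}|r(x)|\dd x\le\varepsilon .$$
Take a smooth function $\chi$ with compact support in $(0,2L)$ such that $|\chi|\le1$ and
$$\chi(2L-x)=-\chi(L-x)=\sgn(a_1r(x)),\qquad x\in Z .$$
Put $R=1/m_0+A+\varepsilon$. Choose $\delta\in(0,L)$ such that $\chi=0$ on $[0,\delta]$ and $|a_1|R\delta\rho/(\rho-1)\le\varepsilon$. Let $\zeta$ be smooth and non-decreasing, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[\delta,\infty)$. Write $m_n=m_0\rho^n$ and $L_n=3nL$.

We define $\sigma$ on $[0,L_{n+1}]$ by induction on $n$, so that the following holds.
\begin{quote}
$({\rm H}_n)$ We have $|v|\le Rm_n$ on $[0,L_{n+1}]$. There are $t_n^+<t_n^-$ in $[L_n,L_n+2L]$ with $v(t_n^\pm)=\pm m_n$ and $|v|\le m_n$ on $[t_n^+,t_n^-]$.
\end{quote}
To find such $t_n^\pm$, it is enough that $v\ge m_n$ at some point of $[L_n,L_n+2L]$ and $v\le-m_n$ at a later point of that interval. Indeed, take the first time after the former point at which $v=-m_n$, and then the last preceding time at which $v=m_n$.

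On $[0,L_1]$ put $\sigma=s_{-1}:=-L$. Then $v=r$ there, and $({\rm H}_0)$ holds. Given $({\rm H}_0),\dots,({\rm H}_n)$, put $s_n=(t_n^++t_n^-)/2$ and
$$\sigma(L_{n+1}+x)=s_{n-1}+(s_n-s_{n-1})\zeta(x)+\tfrac12(t_n^+-t_n^-)\chi(x),\qquad0\le x\le3L .$$
This value lies in $[L_{n-1},L_n+2L]$. For $x\ge\delta$ it lies in $[t_n^+,t_n^-]$, and it equals $t_n^\pm$ where $\chi(x)=\pm1$.

On $[0,L_{n+2}]$ write $f=f_1+f_2$, where $f_2$ is the restriction of $f$ to the intervals $[L_{k+1},L_{k+1}+\delta]$, $0\le k\le n$. Then
$$|f_1|\le|a_1|m_n,\qquad|r*f_2|\le|a_1|R\delta\sum_{k=0}^nm_k\le\varepsilon m_n .$$
By \eqref{v}, $|v|\le1+(A+\varepsilon)m_n\le Rm_{n+1}$ on $[0,L_{n+2}]$. At $t_*=L_{n+1}+L$ we have $f_1(t_*-x)=|a_1|m_n\sgn r(x)$ for $x\in Z$. Hence $(r*f_1)(t_*)\ge(A-2\varepsilon)m_n$, and
$$v(t_*)\ge(A-4\varepsilon)m_n=m_{n+1}.$$
In the same way $v(t_*+L)\le-m_{n+1}$. This proves $({\rm H}_{n+1})$.

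The delay $\tau(t)=t-\sigma(t)$ is smooth, satisfies $L\le\tau\le9L$, and has bounded derivatives of each order. Moreover, $E(t_n^+)\ge m_0^2\rho^{2n}/2$ and $3nL\le t_n^+\le(3n+2)L$. This proves (i).

(ii) Choose $j$ and $\eta$ with $|a_1\hat r(i\eta)|>1$. Then $\eta\ne0$, since $\hat r(0)=0$. For small $x\ge0$ write
$$-a_1\hat r(x+i\eta)=e^{R(x)+i\vartheta(x)}$$
with $R,\vartheta$ real and continuous and $R>0$. The function $\eta R(x)/x-\vartheta(x)$ is continuous for small $x>0$ and unbounded as $x\downarrow0$. So it belongs to $2\pi\mathbb Z$ for some such $x$. With $\tau=R(x)/x$ and $z=x+i\eta$, we get $1+a_1e^{-z\tau}\hat r(z)=0$.

If $v(t)=O(e^{xt/2})$ for this constant delay, then \eqref{v} would give
$$\hat r(z)=\big(1+a_1e^{-z\tau}\hat r(z)\big)\hat v(z)=0,$$
which is false. Hence $\limsup_{t\to\infty}t^{-1}\log E(t)\ge x>0$. \quad$\Box$

\end{document}
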